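\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\Hd}{\mathcal H^{d-1}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\hA}{\widehat A}
\newcommand{\hB}{\widehat B}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Scalar kinks via sign symmetry]
{Scalar Kinks of Gaussian ReLU Networks via Sign Symmetry}
\author{Claude}
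\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorems of \"Ozkan and Hirsch on the expected size of the set where a Gaussian ReLU network is not differentiable. One argument covers every input dimension. Freezing the gates makes the network affine, and the kink set is assembled from pieces of the resulting hyperplanes. In a network with $N$ hidden neurons, a sign symmetry shows that each piece carries the fraction $2^{-(N-1)}$ of the expected measure of its hyperplane. After averaging over the gates, that hyperplane is distributed like the zero set of a first-layer neuron with two random variances. This gives an exact formula at every width, and the asymptotics follow from the weak law of large numbers. The proof needs no Kac--Rice formula on a random partition, no propagation of empirical covariances, and no uniform integrability estimate. The exact formula also improves the remainder from $o(N)$ to $O(1)$.
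\end{abstract}

\maketitle

\section{Introduction}

The output of a ReLU network is affine on each of finitely many polyhedra, and the size of the set where it bends measures its complexity. Following \"Ozkan and Hirsch \cite{OH}, we call a point of nondifferentiability of the output a \emph{scalar kink}. For Gaussian networks of fixed depth and proportionally growing widths, they find the leading term of the expected number of kinks in an interval and of the expected $(d-1)$-dimensional measure of the kink set in $\R^d$. We reprove both results from an exact finite-width identity.

Several approaches to these expectations are available. Hanin and Rolnick \cite{HR} use the coarea formula to write the expected kink measure as a sum of integrals over the neurons, and deduce an upper bound linear in their number. Kogan, Jananthan, and Kepner \cite{KJK} obtain a Cauchy crossing density from the infinite-width Gaussian process. \"Ozkan and Hirsch condition on the preceding layers and apply a Kac--Rice formula on each cell of the inherited partition. They then prove convergence of the empirical covariances of values and gradients, justify taking expectations by fourth-moment bounds, and estimate how often a change of gate fails to reach the output. Li \cite{Li} uses Rice's formula to find first-order width corrections for a different set, the decision boundary. The thesis of Montens \cite{Mo}, which we know only through its abstract, announces a formula for the expected number of linear regions that depends only on the number of neurons.

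Our tools come from the study of random networks at a single input. Hanin and Nica \cite[Proposition~2]{HN} change the signs of weights and biases to replace the gates in the Jacobian by independent Bernoulli variables; see \cite[Proposition~5.2]{BH} for the corresponding statement about values. Products of chi-square variables with binomial degrees of freedom then describe the Jacobian in a fixed direction \cite[Proposition~C.2]{HJR}. Related exact laws for finite ReLU and linear networks appear in \cite{Ba,No,ZP}. Averaging over sign changes to compute a geometric probability is older still, a classical instance being Wendel's theorem \cite{We}.

Our contribution is to apply the sign changes to a whole facet of the kink set, with the gates frozen beforehand. The inequalities that cut the facet out of its hyperplane then cost an exact power of two, so the random partition drops out of the calculation. What remains is one random hyperplane, whose measure in a bounded set has a deterministic bound. The description of facets by gate masks is taken from \cite[Appendix~C]{OH}, where it serves to prove genericity, and the open-path criterion for a kink appears in \cite{HR,OH}. We prove everything we need from these sources.

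Section~\ref{sec:model} states the results and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:check} compares the exact formula with the simulations in \cite{OH}, and Section~\ref{sec:discussion} discusses its scope. Appendices~\ref{app:main} and~\ref{app:exact} contain the complete proof of the two asymptotic theorems. Appendix~\ref{app:rate} adds the sharper remainder.

\section{Model and main results}
\label{sec:model}

The network has input $x\in\R^d$ and $L$ hidden layers of widths $n_1,\dots,n_L$, with $N=\sum_\ell n_\ell$. Its preactivation vectors and output are
\begin{equation}
\label{eq:network}
\begin{aligned}
 z_1(x)&=b_1+W_1x,\\
 z_\ell(x)&=b_\ell+n_{\ell-1}^{-1/2}\,W_\ell\,(z_{\ell-1}(x))_+,\qquad 2\le\ell\le L,\\
 f_N(x)&=b_{\rm out}+n_L^{-1/2}\langle a,(z_L(x))_+\rangle,
\end{aligned}
\end{equation}
where the positive part acts coordinatewise. The entries of $b_\ell$ have law $N(0,\beta_\ell)$ and those of $W_\ell$ have law $N(0,\gamma_\ell)$, with $\beta_\ell,\gamma_\ell>0$. The output parameters are nondegenerate centered Gaussians, and all entries are independent. The limiting variances are
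\begin{equation}
\label{eq:AB}
 (A_1,B_1)=(\beta_1,\gamma_1),\qquad
 A_\ell=\beta_\ell+\tfrac12\gamma_\ell A_{\ell-1},\qquad
 B_\ell=\tfrac12\gamma_\ell B_{\ell-1}.
\end{equation}
For a Borel set $D\subset\R^d$, let $\cR_N(D)$ be the set of points of $D$ at which $f_N$ is not differentiable. We write $\Hd$ for Hausdorff measure, which is counting measure when $d=1$. In the \emph{proportional-width regime}, $d$, $L$, and the variances are fixed, while $N\to\infty$ and $n_\ell/N\to\alpha_\ell>0$.

\subsection{One-dimensional input}
For $d=1$ and a compact interval $I$, put $R_N(I)=\#\cR_N(\operatorname{int}I)$ and
\[
 \rho_\ell(t)=\frac{\sqrt{A_\ell B_\ell}}{\pi(A_\ell+B_\ell t^2)}.
\]

\begin{theorem}[Kink count; {\cite[Theorem~2.1]{OH}}]
\label{thm:one}
In the proportional-width regime with $d=1$, every compact interval $I$ satisfies
\[
 \E R_N(I)=\sum_{\ell=1}^L n_\ell\int_I\rho_\ell(t)\dd t+o(N).
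\]
In particular, $\E R_N(I)/N\to\sum_\ell\alpha_\ell\int_I\rho_\ell(t)\dd t$.
\end{theorem}

\subsection{Higher-dimensional input}
Let $G\sim N(0,I_d)$, put $s_\ell(x)=A_\ell+B_\ell\|x\|^2$, and define
\[
 \Gamma_\ell(x)=B_\ell I_d-\frac{B_\ell^2}{s_\ell(x)}xx^\T,
 \qquad
 \rho_{\ell,d}(x)=\frac{\E\|\Gamma_\ell(x)^{1/2}G\|}{\sqrt{2\pi s_\ell(x)}}.
\]
The next theorem is stated in \cite{OH} for $d\ge2$ and bounded open convex $D$. Our proof uses neither openness nor convexity.

\begin{theorem}[Kink measure; {\cite[Theorem~2.2]{OH}}]
\label{thm:all}
In the proportional-width regime with $d\ge1$, every bounded Borel set $D\subset\R^d$ satisfies
\[
 \E\Hd(\cR_N(D))=\sum_{\ell=1}^L n_\ell\int_D\rho_{\ell,d}(x)\dd x+o(N).
\]
\end{theorem}

\subsection{Finite widths}
Both theorems come from a comparison with a single neuron. Let $\xi\sim N(0,1)$ be independent of $G$. For $A>0$ and $B\ge0$, set
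\[
 \Phi_D(A,B)=\E\Hd\{x\in D:\sqrt A\,\xi+\sqrt B\,\langle G,x\rangle=0\}.
\]
Let $X_1,\dots,X_{L-1}$ be independent of each other and of $(\xi,G)$, where $X_r$ is the average of $n_r$ independent copies of $\eta g^2$. Here $\eta$ is uniform on $\{0,1\}$ and $g\sim N(0,1)$ is independent of $\eta$, so $\E X_r=1/2$. Replacing the factor $1/2$ in \eqref{eq:AB} by these averages defines
\[
 (\hA_1,\hB_1)=(\beta_1,\gamma_1),\qquad
 \hA_\ell=\beta_\ell+\gamma_\ell X_{\ell-1}\hA_{\ell-1},\qquad
 \hB_\ell=\gamma_\ell X_{\ell-1}\hB_{\ell-1}.
\]

\begin{theorem}[Exact kink formula]
\label{thm:exact}
For every $d\ge1$, all widths, and every Borel set $D\subset\R^d$,
\begin{equation}
\label{eq:exact}
 \E\Hd(\cR_N(D))
 =\sum_{\ell=1}^L n_\ell\,\E\bigl[\Phi_D(\hA_\ell,\hB_\ell)\bigr]
 \prod_{r=\ell+1}^L(1-2^{-n_r}).
\end{equation}
\end{theorem}

The identity also sharpens the error term, a problem left open in \cite[Appendix~D]{OH}. Let $M_D$ be the supremum of $\Hd(D\cap H)$ over all affine hyperplanes $H$. It is finite when $D$ is bounded.

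\begin{corollary}[Bounded remainder]
\label{cor:rate}
There is an absolute constant $C$ such that, for every architecture, all variances, and every bounded Borel set $D$,
\[
 \Bigl|\E\Hd(\cR_N(D))-\sum_{\ell=1}^L n_\ell\int_D\rho_{\ell,d}(x)\dd x\Bigr|
 \le C M_D\,N\sum_{r=1}^L\frac1{n_r}.
\]
Thus, the remainders in Theorems~\ref{thm:one} and~\ref{thm:all} are $O(1)$.
\end{corollary}

\begin{remark}[The whole line]
For $d=1$ we have $\Phi_\R(A,B)=\1\{B>0\}$, and $X_r$ vanishes with probability $2^{-n_r}$. Hence,
\[
 \E\#\cR_N(\R)=\sum_{\ell=1}^L n_\ell\prod_{r\ne\ell}(1-2^{-n_r}).
\]
This implies the limit $\E\#\cR_N(\R)/N\to1$ of \cite{KJK}. We claim no priority for this special case, which may overlap with \cite{Mo}.
\end{remark}

\section{Proof overview}
\label{sec:overview}

The argument has three steps. First, we replace each ReLU by multiplication by a prescribed $0$ or $1$. Every preactivation becomes affine on all of $\R^d$. Up to a null set, the kink set is a disjoint union of facets, each obtained by setting one of these affine functions to zero and prescribing the signs of the other $N-1$.

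Second, we negate the bias and all incoming and outgoing weights of one neuron. In the network with frozen gates, this negates that neuron's preactivation and changes no other. All $2^{N-1}$ sign prescriptions therefore give the same expected measure. We may drop the sign constraints at the price of a factor $2^{-(N-1)}$, which turns the sum over the other $N-1$ gates into an average.

Third, we compute the law of one affine preactivation when the gates are fair coin tosses. A fixed linear combination of the preactivations in a layer has a law that depends only on the length of the coefficient vector. Pulling this vector back through one layer multiplies its squared length by a copy of $\gamma_\ell X_{\ell-1}$. This gives \eqref{eq:exact}. The large-width limit then amounts to $X_r\to1/2$ inside the bounded continuous function $\Phi_D$.

\section{Finite-width comparison}
\label{sec:check}

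This section is a consistency check and is not used in the proofs. Take $d=1$, $L=2$, $I=[-1,1]$, and all variances equal to one. Since $\Phi_I(A,B)=\frac2\pi\arctan\sqrt{B/A}$, formula \eqref{eq:exact} becomes
\[
 \E R_N(I)=\frac{n_1}2(1-2^{-n_2})+\frac{n_2}{\pi}\,\E\arccos\frac1{1+2X_1}.
\]
We have $\Var X_1=5/(4n_1)$ and $\E|X_1-\frac12|^3=O(n_1^{-3/2})$. For proportional widths, Taylor expansion at $1/2$ gives
\[
 \E R_N(I)=\frac{n_1}2+\frac{n_2}3-\frac{35}{24\sqrt3\,\pi}\,\frac{n_2}{n_1}+o(1).
\]
Table~\ref{tab:check} shows that the last term, about $-0.268\,n_2/n_1$, is consistent with the small deficits in the simulations of \"Ozkan and Hirsch.

\begin{table}[ht]
\centering
\caption{Values of $1+\E R_N([-1,1])$ at depth two. The Monte Carlo column is quoted from \cite[Appendix~D]{OH}.}
\label{tab:check}
\small
\begin{tabular}{crrr}
\toprule
widths & Monte Carlo & leading term & with correction\\
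\midrule
$16,16$   & $14.16\pm0.11$  & 14.33  & 14.07\\
$64,64$   & $53.92\pm0.21$  & 54.33  & 54.07\\
$256,256$ & $213.79\pm0.43$ & 214.33 & 214.07\\
$128,64$  & $86.17\pm0.36$  & 86.33  & 86.20\\
$64,128$  & $74.71\pm0.42$  & 75.67  & 75.13\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and limitations}
\label{sec:discussion}

Of the proof in \cite{OH}, we retain a short genericity argument and the integral for one Gaussian hyperplane. The sign symmetry replaces the conditional Kac--Rice formulas on random partitions. The weak law for independent scalar variables replaces the convergence of dependent empirical covariance matrices. The bound $\Phi_D\le M_D$ replaces the fourth-moment induction and uniform integrability. Finally, the visibility estimate, which conditions on random switch locations, reduces to counting the gate patterns with no fully closed later layer.

The method treats one facet at a time and therefore gives only expectations. It yields neither concentration nor the number of affine regions for $d\ge2$. The second step needs symmetric parameter laws, and the third uses that they are Gaussian, so nothing is asserted about trained networks. Corollary~\ref{cor:rate} allows the depth to grow, but it controls an absolute error, and the leading term can be much smaller than $M_DN$.

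\appendix
\section*{Appendices}
Appendix~\ref{app:main} deduces the asymptotic theorems from the exact formula, which is proved independently in Appendix~\ref{app:exact}. In both, the inputs are stated first and proved after the deduction.

\section{Proof of Theorems \ref{thm:one} and \ref{thm:all}: kink asymptotics}
\label{app:main}

Besides Theorem~\ref{thm:exact}, we need only the following facts about a single neuron.

\begin{lemma}[One Gaussian hyperplane]
\label{lem:hyperplane}
Let $D$ be a bounded Borel set. Then $\Phi_D$ is continuous on $(0,\infty)\times[0,\infty)$, takes values in $[0,M_D]$, and satisfies $\Phi_D(A_\ell,B_\ell)=\int_D\rho_{\ell,d}(x)\dd x$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:all}]
All widths tend to infinity, so $X_r\to1/2$ in probability by the weak law of large numbers. Hence, $(\hA_\ell,\hB_\ell)\to(A_\ell,B_\ell)$ in probability. By Lemma~\ref{lem:hyperplane} and bounded convergence,
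\[
 \E\Phi_D(\hA_\ell,\hB_\ell)\longrightarrow\int_D\rho_{\ell,d}(x)\dd x.
\]
The products in \eqref{eq:exact} tend to one, which proves Theorem~\ref{thm:all}. For $d=1$ we have $\Gamma_\ell=A_\ell B_\ell/s_\ell$ and $\E|G|=\sqrt{2/\pi}$, so $\rho_{\ell,1}=\rho_\ell$. Taking $D=\operatorname{int}I$ gives Theorem~\ref{thm:one}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hyperplane}]
The zero set in $\R^d$ of $\sqrt A\,\xi+\sqrt B\langle G,\cdot\rangle$ is almost surely empty or a hyperplane, so $\Phi_D\le M_D$. Write $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. For $w\ne0$, slicing $D$ perpendicularly to $w$ gives, by Fubini's theorem,
\[
 \int_\R\varphi_A(t)\,\Hd\{x\in D:t+\langle w,x\rangle=0\}\dd t
 =\|w\|\int_D\varphi_A(\langle w,x\rangle)\dd x.
\]
Both sides vanish for $w=0$. Substituting $w=\sqrt B\,G$ and averaging, we obtain
\[
 \Phi_D(A,B)=\int_D\E\bigl[\|\sqrt B\,G\|\,\varphi_A(\langle\sqrt B\,G,x\rangle)\bigr]\dd x,
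\]
which is continuous by dominated convergence. The matrix $\Gamma_\ell(x)$ has inverse $I_d/B_\ell+xx^\T/A_\ell$ and determinant $A_\ell B_\ell^d/s_\ell(x)$. Therefore,
\[
 \varphi_{A_\ell}(\langle w,x\rangle)\,\varphi_{B_\ell I_d}(w)
 =\frac{\varphi_{\Gamma_\ell(x)}(w)}{\sqrt{2\pi s_\ell(x)}}.
\]
Integrating against $\|w\|\dd w$ identifies the integrand of $\Phi_D(A_\ell,B_\ell)$ with $\rho_{\ell,d}(x)$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}: exact kink formula}
\label{app:exact}

Let $U$ be the set of the $N$ hidden neurons $u=(\ell,j)$. A \emph{mask} is a vector $\eps\in\{0,1\}^U$, and the gate of $v$ is \emph{open} if $\eps_v=1$. Replacing the positive part at each neuron $v$ in \eqref{eq:network} by multiplication by $\eps_v$ defines affine functions $z_v^\eps$ and $f_N^\eps$ on $\R^d$. Note that $z_v^\eps$ involves only the gates in layers before that of $v$. Put
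\[
\begin{aligned}
 H_{\eps,u}&=\{x\in D:z_u^\eps(x)=0\},\\
 F_{\eps,u}&=\{x\in H_{\eps,u}:(2\eps_v-1)z_v^\eps(x)>0\text{ for all }v\ne u\}.
\end{aligned}
\]
Let $\cE_u$ be the set of masks that have $\eps_u=0$ and at least one open gate in every hidden layer after that of $u$. The three steps of Section~\ref{sec:overview} are the following propositions.

\begin{proposition}[Kinks and facets]
\label{prop:facets}
Almost surely,
\[
 \Hd(\cR_N(D))=\sum_{u\in U}\sum_{\eps\in\cE_u}\Hd(F_{\eps,u}).
\]
\end{proposition}

Each summand is measurable by Fubini's theorem, after parametrizing its hyperplane. The left side is therefore a random variable on the completed probability space.

\begin{proposition}[Sign symmetry]
\label{prop:symmetry}
For every mask $\eps$ and every neuron $u$,
\[
 \E\Hd(F_{\eps,u})=2^{-(N-1)}\,\E\Hd(H_{\eps,u}).
\]
\end{proposition}

\begin{proposition}[Law of a masked preactivation]
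\label{prop:law}
Let $\eps$ be uniform on $\{0,1\}^U$ and independent of the parameters. For every layer $\ell$ and every deterministic $y\in\R^{n_\ell}$, the random affine function $\langle y,z_\ell^\eps(\cdot)\rangle$ has the law of
\[
 \|y\|\bigl(\hA_\ell^{1/2}\xi+\hB_\ell^{1/2}\langle G,\cdot\rangle\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
With $\eps$ random as in Proposition~\ref{prop:law}, Propositions~\ref{prop:facets} and~\ref{prop:symmetry} give
\[
 \E\Hd(\cR_N(D))=\sum_{u\in U}2\,\E\bigl[\1\{\eps\in\cE_u\}\,\Hd(H_{\eps,u})\bigr].
\]
Fix $u=(\ell,j)$. The event $\{\eps\in\cE_u\}$ has probability $\frac12\prod_{r>\ell}(1-2^{-n_r})$. It involves only gates in layers $\ell,\dots,L$, so it is independent of $z_u^\eps$. Proposition~\ref{prop:law}, with $y$ the $j$th coordinate vector, gives $\E\Hd(H_{\eps,u})=\E\Phi_D(\hA_\ell,\hB_\ell)$. Summing over $u$ proves \eqref{eq:exact}.
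\end{proof}

\subsection{Proof of auxiliary results}
The first two propositions share one genericity statement.

\begin{lemma}[Null intersections]
\label{lem:null}
Almost surely, for all masks $\eps$, no $z_u^\eps$ vanishes identically, and $\Hd(H_{\eps,u}\cap H_{\eps,v})=0$ whenever $u\ne v$.
\end{lemma}

\begin{proof}
Fix one of the finitely many masks and condition on all weights. This fixes the gradients of the $z_v^\eps$. The intercept $z_v^\eps(0)$ equals $b_v$ plus a linear combination of biases from earlier layers. The intercepts are thus an invertible linear image of the biases and have a joint density. In particular, each is almost surely nonzero.

If the gradients of $z_u^\eps$ and $z_v^\eps$ are linearly independent, their common zeros form an affine subspace of dimension $d-2$. Otherwise, as is always the case for $d=1$, a nontrivial combination $\lambda z_u^\eps+\mu z_v^\eps$ is constant, with $\lambda,\mu$ determined by the weights. This constant is almost surely nonzero, and then there is no common zero.
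\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:facets}]
Say that $\zeta\in\R^U$ \emph{fits} $\eps$ if $(\zeta_v)_+=\eps_v\zeta_v$ for all $v$. If either of the vectors $z(x)=(z_v(x))_v$ and $z^\eps(x)=(z_v^\eps(x))_v$ fits $\eps$, then they are equal, by induction over the layers. This has two consequences. First, $z(x)$ always fits some mask, so Lemma~\ref{lem:null} shows that the points of $D$ where two of the $z_v$ vanish form an $\Hd$-null set. Second, $F_{\eps,u}$ is unchanged if $z^\eps$ is replaced by $z$ throughout its definition. The sets $F_{\eps,u}$ with $\eps_u=0$ therefore partition the points of $D$ where exactly one $z_v$ vanishes. Where none vanishes, $f_N$ is locally affine.

It remains to decide whether a point $x\in F_{\eps,u}$ with $\eps_u=0$ is a kink. By continuity, $(z_v)_+=\eps_vz_v$ near $x$ for all $v\ne u$. Hence, near $x$,
\[
 f_N=f_N^\eps+c_{\eps,u}\,(z_u^\eps)_+,
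\]
where $c_{\eps,u}$ is the sum, over paths from $u$ to the output through open gates in the later layers, of the product of the normalized weights along the path. The affine function $z_u^\eps$ vanishes at $x$ but not identically, so $x$ is a kink exactly when $c_{\eps,u}\ne0$. If $\eps\notin\cE_u$, there is no such path and $c_{\eps,u}=0$. If $\eps\in\cE_u$, there is one, and $c_{\eps,u}$ is a polynomial in the weights that is positive when they all equal one. Since the weights have a joint density, it is almost surely nonzero. There are finitely many pairs $(\eps,u)$, so the identity follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symmetry}]
By Lemma~\ref{lem:null}, almost surely $H_{\eps,u}$ is, up to an $\Hd$-null set, the disjoint union of the $2^{N-1}$ possibly empty sets
\[
 P_\sigma=\{x\in H_{\eps,u}:\sigma_vz_v^\eps(x)>0\text{ for all }v\ne u\},
 \qquad \sigma\in\{-1,1\}^{U\setminus\{u\}}.
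\]
Keep $\eps$ fixed, and negate the bias and all incoming and outgoing weights of a neuron $v\ne u$. This preserves the law of the parameters and turns $z_v^\eps$ into $-z_v^\eps$. Every other masked preactivation is unchanged, because $v$ enters the next layer only through products of an outgoing weight with $\eps_vz_v^\eps$. Thus, $\E\Hd(P_\sigma)$ is unchanged when $\sigma_v$ is negated. As $v\ne u$ was arbitrary, all $P_\sigma$ have the same expected measure. One of them is $F_{\eps,u}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
We use induction on $\ell$. By homogeneity, it suffices to treat $\|y\|=1$. Then $\langle y,b_\ell\rangle\sim N(0,\beta_\ell)$, and $W_\ell^\T y$ has independent $N(0,\gamma_\ell)$ entries. This settles $\ell=1$. For $\ell\ge2$, write
\[
 \langle y,z_\ell^\eps\rangle=\langle y,b_\ell\rangle+\langle Y,z_{\ell-1}^\eps\rangle,
 \qquad
 Y_i=n_{\ell-1}^{-1/2}\,\eps_{\ell-1,i}\,(W_\ell^\T y)_i.
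\]
The objects $b_\ell$, $Y$, and $z_{\ell-1}^\eps$ are independent, since they involve disjoint sets of parameters and gates. Moreover, $\|Y\|^2$ has the law of $\gamma_\ell X_{\ell-1}$. Applying the induction hypothesis conditionally on $Y$ shows that $\langle y,z_\ell^\eps\rangle$ has the law of
\[
 \beta_\ell^{1/2}\xi'+(\gamma_\ell X_{\ell-1})^{1/2}
 \bigl(\hA_{\ell-1}^{1/2}\xi+\hB_{\ell-1}^{1/2}\langle G,\cdot\rangle\bigr),
\]
where $\xi'$ is a further independent standard Gaussian. Given $X_1,\dots,X_{\ell-1}$, the intercept and gradient of this function are independent, with laws $N(0,\hA_\ell)$ and $N(0,\hB_\ell I_d)$, as required.
\end{proof}

\section{Proof of Corollary \ref{cor:rate}: bounded remainder}
\label{app:rate}

The random variances have exactly the means $A_\ell$ and $B_\ell$, so the linear term in a Taylor expansion of $\Phi_D$ has expectation zero. Below, $C$ denotes absolute constants.

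\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Put $\tau=\sum_r1/n_r$. Both quantities being compared lie in $[0,M_DN]$, so we may assume $\tau\le1$. Fix $\ell$. Since $\E[2X_r]=1$ and $\E[(2X_r)^2]=1+5/n_r$, each product $\prod_{r=k}^{\ell-1}(2X_r)$ with $1\le k\le\ell$ has mean one and variance at most $e^{5\tau}-1\le C\tau$. Unrolling the recursions shows that both coordinates of $V=(\hA_\ell/A_\ell,\hB_\ell/B_\ell)$ are deterministic convex combinations of these products. With $v_0=(1,1)$, we obtain
\[
 \E V=v_0,\qquad \E\|V-v_0\|^2\le C\tau.
\]
Let $\psi(p,q)=\Phi_D(pA_\ell,qB_\ell)$. For $q>0$, dividing the equation of the hyperplane by $\sqrt q$ gives $\psi(p,q)=\int_\R\varphi_{p/q}(t)\,m(t)\dd t$, where
\[
 m(t)=\E\Hd\{x\in D:\sqrt{A_\ell}\,t+\sqrt{B_\ell}\,\langle G,x\rangle=0\}\in[0,M_D].
\]
Differentiating the Gaussian density under the integral bounds the first and second derivatives of $\psi$ on $[\frac12,\frac32]^2$ by $CM_D$. Taylor's theorem then gives
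\[
 |\psi(v)-\psi(v_0)-\langle\nabla\psi(v_0),v-v_0\rangle|\le CM_D\|v-v_0\|^2
\]
on this square. The inequality also holds on the rest of $(0,\infty)\times[0,\infty)$, because there $\|v-v_0\|\ge\frac12$ and $0\le\psi\le M_D$. Taking $v=V$ and averaging yields
\[
 \bigl|\E\Phi_D(\hA_\ell,\hB_\ell)-\Phi_D(A_\ell,B_\ell)\bigr|\le CM_D\tau.
\]
Each product in \eqref{eq:exact} differs from one by at most $\sum_r2^{-n_r}\le\tau$. Summing over the layers and using Lemma~\ref{lem:hyperplane} proves the bound. In the proportional-width regime, $N\tau\to\sum_r1/\alpha_r<\infty$.
\end{proof}

\end{document}
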